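# Normal Mixtures and Weak Instruments: Minimax Limits for Policy-Relevant Effects in the Spillover Roy Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The Spillover Roy model of Trinh (2026) identifies policy effects from a relevant instrument and a centered normal mixture whose components all have unit selection variance. This paper studies how far these two conditions can be weakened. We work without covariates, with a known selection equation, bounded coefficients and outcome variances, and a network of bounded degree. With no instrument and an arbitrary mixing distribution, the policy-relevant direct effect is identified if and only if exactly half of the population is treated. At every other share, a model with diminishing returns to expansion generates the same data as a model with increasing returns. With a balanced binary instrument, probit index $\nu\pm\alpha$, and an unrestricted finite number of components, the minimax risk for the direct effect has exact order

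$$
\min\left\{\frac1{|\alpha|\sqrt n},\ \Big[\log\Big(2+\frac1{|\nu|+n^{-1/2}}\Big)\Big]^{-1/2}\right\},
$$

while that for the spillover effect has order $n^{-1/2}$. Finally, we let the selection variance differ across components, for a class of links that includes the logit and Student-$t$. If the propensity score lies in a compact subset of $(0,1/2)$, the direct effect is then identified if and only if the score takes infinitely many values.

## 1 Introduction

Evaluating the expansion of a program requires the gains of units that the program has not yet reached. Selection models obtain these gains from variation in an instrument and from the assumed shape of the disturbances. A likelihood uses both sources, so a posterior can be concentrated even when the instrument is weak. Researchers often replace a normal distribution by a normal mixture to make the shape assumption more credible. It then matters how much information the shape still provides.

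Trinh (2026) adds network spillovers to the generalized Roy model of Heckman and Vytlacil (2005) and splits the effect of an expansion into a direct and a spillover part. The disturbances follow a centered normal mixture with unit selection variance in every component. The identification proof uses only conditional means and assumes a relevant instrument, whereas estimation uses the full likelihood. This leaves room for two improvements. The likelihood might compensate for a weak instrument, as it does with one component. The unit variances, introduced as a normalization, might also be unnecessary.

This paper establishes the limits of both improvements in the model without covariates and with a known selection equation. Theorem 1 shows that, under arbitrary mixing, shape alone identifies the direct effect at exactly one treatment share, one half. It also gives the order of the largest ambiguity at the other shares. Theorem 2 gives the minimax rate over finite mixtures, uniformly over bounded instrument strengths. At any fixed share other than one half, no procedure improves on the rate obtained from conditional means. Theorem 3 shows that the unit variances are a substantive restriction. Under a logit or Student-$t$ link, no finitely supported instrument with propensities below one half identifies the direct effect, however strong it is.

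These results bear on three literatures. *First*, identification by functional form goes back to Heckman (1979). The normal model is identified without an instrument, although its information can be singular and its rate can fall to $n^{-1/6}$ (Lee and Chesher, 1986; Rotnitzky et al., 2000). Song (2026) derives minimax rates for its outcome slopes. The closest result to ours is that of Miao, Ding and Geng (2016). They identify finite normal mixtures of unknown order without an instrument, under mechanisms in which two parameters govern selection in all components. We show that the conclusion changes for general centered mixtures in which each component has its own covariance with the selection error. Ho and Nguyen (2019) obtain slow polynomial rates for finite skew-normal mixtures. Here uniform consistency itself fails, for a single causal parameter.

*Second*, Brinch, Mogstad and Wiswall (2017) characterize what conditional means identify with a discrete instrument, and Ren (2026) develops inference that is robust to weak instruments in that setting. Our lower bounds apply to every use of the joint distribution of the data, including uses that exploit its normal-mixture form.

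*Third*, Chen (1999) and Chen and Zhou (2010) identify selection models through symmetry. Every centered mixture is symmetric, so our examples also show limits of that approach. Our positive result at one half combines symmetry with positivity of a characteristic function, a device used in deconvolution by Delaigle and Hall (2016).

Section 2 sets out the model. Section 3 treats absent and weak instruments, Section 4 treats unequal selection variances, and Section 5 concludes. All proofs are in the appendix.

## 2 The Spillover Roy Model

### 2.1 Model Setup

For units $i=1,\dots,n$, with $n\ge2$, and treatment states $d\in\{0,1\}$, let

$$
\begin{aligned}
D_i&=\mathbb 1\{\nu(Z_i)+\varepsilon_i^{(D)}>0\}, &\bar D_{\mathcal Ni}&=\textstyle\sum_jW_{ij}D_j,\\
Y_i^{(d)}&=\beta^{(d)}+\delta^{(d)}\bar D_{\mathcal Ni}+\varepsilon_i^{(d)}, & Y_i&=Y_i^{(D_i)}.
\end{aligned}\tag{1}
$$

The data are $(Z_i,D_i,Y_i)_{i\le n}$. The *link* is the distribution of $\varepsilon_i^{(D)}$. Fix a constant $B\ge2$.

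**Assumption 1** [Sampling and network]. The pairs $(Z_i,\varepsilon_i)$ are i.i.d., and $Z_i$ is independent of $\varepsilon_i=(\varepsilon_i^{(D)},\varepsilon_i^{(1)},\varepsilon_i^{(0)})$. The matrix $W$ is fixed and nonnegative, with zero diagonal, unit row sums, and at most $B$ nonzero entries in each row and column. The matrix $W$, the index $\nu(\cdot)$, the link and the law of $Z_i$ are known.

A known selection equation makes the lower bounds stronger. The degree bound is used only for the upper bounds.

**Assumption 2** [Centered normal mixture]. The law of $\varepsilon_i$ is $\int N(0,\Sigma)\,d\Pi(\Sigma)$ for a probability measure $\Pi$ on positive definite matrices. Each of $|\beta^{(d)}|$, $|\delta^{(d)}|$ and $\operatorname{Var}(\varepsilon_i^{(d)})$ is at most $B$.

**Assumption 3** [Unit selection variance and binary instrument]. Under $\Pi$, $\Sigma_{11}=1$ almost surely. The instrument is uniform on $\{-1,1\}$, and $\nu(Z_i)=\nu+\alpha Z_i$ with $|\nu|,|\alpha|\le B$.

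For given $(\nu,\alpha,W)$, let $\mathcal M_\infty$ be the class of models satisfying Assumptions 1–3. Let $\mathcal M_G$ be the subclass with at most $G$ components, and put $\mathcal M=\bigcup_{G<\infty}\mathcal M_G$. When $\alpha\ne0$, every member of $\mathcal M$ satisfies all the assumptions of Trinh (2026). A parameter is *identified* in a class if any two members with the same distribution of the data give it the same value.

### 2.2 Causal Estimands

Let $P_i=\Pr(D_i=1\mid Z_i)$ and $\bar p=\mathbb EP_i$. Fix $\tau\in(0,1)$. As in Trinh (2026), the policy raises $P_i$ to $P_i+\tau(1-P_i)$ and holds the disturbances fixed. A unit is *induced* if it switches into treatment.

The policy-relevant direct effect (PRDE) is the mean gain of induced units at baseline exposure. The spillover effect (PRSE) is the mean gain from the change in exposure, at the new treatment status, divided by the induced share. The total effect (PRTOT) is their sum. Since $\bar D_{\mathcal Ni}$ is independent of $(Z_i,\varepsilon_i)$,

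$$
\begin{aligned}
\mathrm{PRDE}&=\beta^{(1)}-\beta^{(0)}+(\delta^{(1)}-\delta^{(0)})\bar p+\mathbb E[\varepsilon_i^{(1)}-\varepsilon_i^{(0)}\mid\text{induced}],\\
\mathrm{PRSE}&=\delta^{(0)}+(\delta^{(1)}-\delta^{(0)})\{\bar p+\tau(1-\bar p)\}.
\end{aligned}\tag{2}
$$

Write $\sigma_{dD}=\operatorname{Cov}(\varepsilon_i^{(d)},\varepsilon_i^{(D)})$. Under Assumption 3, $\mathbb E[\varepsilon_i^{(d)}\mid\varepsilon_i^{(D)}]=\sigma_{dD}\varepsilon_i^{(D)}$, so the expectation in (2) equals $(\sigma_{1D}-\sigma_{0D})\mathbb E[\varepsilon_i^{(D)}\mid\text{induced}]$. Direct returns therefore diminish with $\tau$ when $\sigma_{1D}>\sigma_{0D}$ and increase when $\sigma_{1D}<\sigma_{0D}$.

Throughout, $c$ and $C$ denote positive constants that depend only on $B$ and $\tau$ and may change between appearances. Define

$$
\ell(x)=[\log(2+1/x)]^{-1/2}\quad(x>0),\qquad \ell(0)=0.
$$

## 3 Absent and Weak Instruments

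### 3.1 Identification without an Instrument

**Theorem 1** (Identification from Distributional Shape). *Suppose Assumptions 1–3 hold with $\alpha=0$. Let $\Delta$ be the supremum of $|\mathrm{PRDE}-\mathrm{PRDE}'|$ over pairs of models in $\mathcal M_\infty$ with the same distribution of the data. Then*

$$
c\,\ell(|\nu|)\le\Delta\le C\,\ell(|\nu|).
$$

*In particular, PRDE is identified in $\mathcal M_\infty$ if and only if $\bar p=1/2$. For $\nu\neq0$, the lower bound is achieved by two models that have finite moments of every order and opposite signs of $\sigma_{1D}-\sigma_{0D}$. PRSE is identified for every $\nu$.*

*Proof.* See Appendix S1.2.

Moving toward one half helps very little, since the ambiguity shrinks only as $[\log(1/|\bar p-1/2|)]^{-1/2}$.

To see why one half is special, consider the smaller treatment group, whose selection error exceeds a threshold $a>0$ in the relevant direction. Take a component in which the outcome has regression slope $k$ on that error. Changing $k$ at fixed outcome variance changes the observed density by the derivative of a normal density centered at $ak$. As $k$ varies, these centers cover the real line, and a combination of such changes can imitate a shift of the intercept. At $a=0$ the centers coincide. The main work in the proof is to keep the mixing weights nonnegative while the imitation remains exact.

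### 3.2 Minimax Rates

The models in Theorem 1 have continuous mixing distributions. The next result shows that restricting attention to finite mixtures does not help. Put

$$
r_n=\min\Big\{\frac1{|\alpha|\sqrt n},\ \ell\big(|\nu|+n^{-1/2}\big)\Big\}.
$$

**Theorem 2** (Minimax Rates for Policy-Relevant Effects). *Suppose Assumptions 1–3 hold. For $\psi\in\{\mathrm{PRDE},\mathrm{PRTOT}\}$ and all $n,\nu,\alpha$,*

$$
c\,r_n\le\inf_{\hat\psi}\sup_{\mathcal M}\mathbb E|\hat\psi-\psi|\le\inf_{\hat\psi}\sup_{\mathcal M_\infty}\mathbb E|\hat\psi-\psi|\le C\,r_n .
$$

*Any interval that covers $\psi$ with probability at least $0.9$ throughout $\mathcal M$ has expected length at least $c\,r_n$ at some member of $\mathcal M$. For $\psi=\mathrm{PRSE}$, the same statements hold with $n^{-1/2}$ in place of $r_n$.*

*Proof.* See Appendix S1.3.

For fixed $\nu\ne0$, the rate is $\min\{1,1/(|\alpha|\sqrt n)\}$. It is attained from four conditional means, and uniform consistency requires $n\alpha^2\to\infty$. The lower bounds apply in particular to posterior means and credible intervals under any prior. Thus additional components leave the form of the marginal treatment effect unchanged, but they remove the protection that normality gives against a weak instrument.

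A fixed number of components can restore only a rate whose exponent vanishes as that number grows.

**Corollary 1** (A Fixed Number of Components). *Suppose Assumptions 1–3 hold, $\nu\ne0$ and $G\ge3$. There is $c'>0$, depending only on $(B,\tau,\nu,G)$, such that*

$$
\inf_{\hat\psi}\sup_{\mathcal M_G}\mathbb E|\hat\psi-\mathrm{PRDE}|\ge c'\min\Big\{\frac1{|\alpha|\sqrt n},\ n^{-1/(G-1)}\Big\}.
$$

*Proof.* See Appendix S1.4.

## 4 Unequal Selection Variances

A binary choice equation needs one scale normalization. Assumption 3 imposes one for each component, which forces a probit link. We now let the scale $s=\sqrt{\Sigma_{11}}$ vary and allow any instrument.

**Assumption 4** [Scale-mixture link]. Under $\Pi$, the scale $s$ has a known law $\Lambda$ with $\int s^{-2}d\Lambda<\infty$. On some interval $(0,s_0]$, $\Lambda$ has a continuous positive density. The support of $P_i$ is a compact subset of $(0,1/2)$.

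The conditions on $\Lambda$ hold for the Student-$t$ link, where $s^{-2}$ is gamma distributed. They hold for the logit link, where $s/2$ has the Kolmogorov distribution (Andrews and Mallows, 1974; Stefanski, 1991). They also hold for a probit contaminated by an arbitrarily small fraction of either.

**Theorem 3** (Identification under a Scale-Mixture Link). *In the class of models satisfying Assumptions 1, 2 and 4, PRSE is identified, and PRDE is identified if and only if the support of $P_i$ is infinite. If the support is finite, there is a continuum of models with the same distribution of the data and distinct values of PRDE.*

*Proof.* See Appendix S1.5.

Two propensity values suffice under the probit link. Under the links of Assumption 4, no finite number does, even though the link is known and the whole outcome distribution is observed at each value. The proof also covers finite mixtures. If both $G$ and the component selection variances are left free, no estimator of PRDE is uniformly consistent for such an instrument.

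## 5 Conclusion

In the model studied here, the two parts of a policy effect draw on different information. The spillover effect is learned from independent variation in neighbors' treatments and needs no instrument. The direct effect depends on the instrument and on the unit selection variances. At any fixed treatment share other than one half, the shape of an unrestricted centered mixture does not improve its minimax rate.

The Opportunity Zones application in Trinh (2026) has a binary instrument and a treated share near one fifth. Our results concern designs like its specification without controls, and analyses within a covariate cell that has its own coefficients and mixture. They do not cover its preferred specification. There, continuous covariates move the index, and linearity of the outcome equations supplies further information (see also Pan et al., 2024).

We have not optimized the constants, and we do not claim that the exponent in Corollary 1 is sharp. Theorem 3 leaves open finitely supported propensity scores that lie on both sides of one half.

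# Supplementary Appendix

## S1 Proofs

### S1.1 Auxiliary Results

Write $\bar\Phi=1-\Phi$ and $\lambda=\phi/\bar\Phi$. Recall that $\lambda'>0$ and $\lambda(a)>a$.

A triple $(s,k,w)$ with $s>0$, $k\in\mathbb R$ and $w\ge0$ describes the normal pair

$$
U\sim N(0,s^2),\qquad \varepsilon=kU+\sqrt w\,\eta,
$$

where $\eta$ is an independent standard normal variable. For a finite signed measure $\Pi$ on triples, let $\Psi_a[\Pi](t)=\int K_a\,d\Pi$, where

$$
K_a=\mathbb E[e^{\mathrm it\varepsilon}\mathbb 1\{U>a\}]=e^{-(w+s^2k^2)t^2/2}\,\bar\Phi(a/s-\mathrm iskt).
$$

The operator $\mathcal D_s=\partial_k-2s^2k\,\partial_w$ annihilates $w+s^2k^2$. Therefore

$$
\mathcal D_sK_a=\mathrm ist\,\phi(a/s)\,e^{\mathrm iakt-wt^2/2},\tag{S1}
$$

which is the identity of Plackett (1954) in Fourier form. For a function $g$ on $\mathbb R\times[0,\infty)$, write

$$
\langle g\rangle_a(t)=\iint e^{\mathrm iakt-wt^2/2}g(k,w)\,dk\,dw.
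$$

Put $r=\sqrt{1+w+k^2}$ and define

$$
Q=C_Qe^{-|k|-r},\qquad h(w)=Q(0,w),\qquad q=\tfrac12Q\,(1+|k|/r),
$$

with $C_Q$ chosen so that $\int h=1$. Let $\hat h(t)=\int e^{-wt^2/2}h(w)\,dw$. For continuously differentiable $g$, define

$$
\|g\|=\sup\,(|g|+|\partial_kg|+|k\,\partial_wg|)/Q .
$$

Finally, let $\rho^0$ be the law under which $k=0$ and $w$ has density $h$.

The first lemma provides a probability measure that can absorb small signed perturbations.

**Lemma 1.** *Fix a scale $s\in(0,1]$. There is a probability measure $\rho_s$ on $(k,w)$ with finite moments of every order, and a linear map $g\mapsto T_sg$ into signed measures of total mass zero, such that the following hold.*

*(a) If $\|g\|<\infty$, then $|T_sg|\le4\|g\|\rho_s$, and $\Psi_a[T_sg]=\mathrm ist\,\phi(a/s)\langle g\rangle_a$ for all real $a$.*

*(b) For $a>0$, $\Psi_a[\rho_s]=\bar\Phi(a/s)\hat h+(s/a)\phi(a/s)(\langle q\rangle_a-\hat h)$.*

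*(c) For $|x|\le1$, the function $g_x(k,w)=\int_{k-x}^kq(y,w)\,dy$ satisfies $\|g_x\|\le C|x|$ and $\mathrm iat\langle g_x\rangle_a=(e^{\mathrm iaxt}-1)\langle q\rangle_a$.*

*Proof.* Let $T_sg$ have density $-\mathcal D_sg$ on $\{w>0\}$ and density $2s^2kg(k,0)$ on the line $\{w=0\}$. Integration by parts gives

$$
\int f\,dT_sg=\iint g\,\mathcal D_sf\qquad\text{for } f=1 \text{ and } f=K_a.
$$

The first case shows that the total mass is zero. The second, with (S1), gives the transform in (a).

Define $\rho_s$ by the same two densities, computed off the line $k=0$, for $g^*=\frac12\operatorname{sign}(k)Q$. They equal

$$
\tfrac12Q\{1+(1-s^2)|k|/r\}\ge\tfrac12Q\qquad\text{and}\qquad s^2|k|\,Q(k,0).
$$

This proves the domination in (a) and the finiteness of the moments. Since $g^*$ jumps by $h(w)$ at $k=0$, integration by parts now gives

$$
\int f\,d\rho_s=\int f(0,w)h(w)\,dw+\iint g^*\mathcal D_sf .
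$$

Taking $f=1$ shows that $\rho_s$ has mass one. Off the jump, $-\partial_kg^*=q$, so $\mathrm iat\langle g^*\rangle_a=\langle q\rangle_a-\hat h$. Taking $f=K_a$ proves (b).

For (c), the identity follows from $-\partial_kg_x=q(k-x,w)-q(k,w)$. The function $q$ is Lipschitz in $k$, with $q+|\partial_kq|+r|\partial_wq|\le CQ$. Also $Q(y,w)\le e^2Q(k,w)$ when $|y-k|\le1$. These facts give the norm bound. ∎

The next two lemmas concern $s=1$. The first imitates a shift of order $L^{-1/2}$ with an exponentially small error.

**Lemma 2.** *Let $0\le a\le B+1$ and let $L\ge18$ be an integer. For $|b|\le cL^{-1/2}$ there are probability measures $m_b$ and real $C^1$ functions $\zeta_b$, with $\zeta_0=0$, such that*

$$
\Psi_a[m_b](t)=e^{\mathrm ibt}\Psi_a[m_0](t)+\mathrm it\iint e^{\mathrm ikt-wt^2/2}\zeta_b(k)e^{-w}\,dk\,dw
$$

*and $|\zeta_b(k)|+|\zeta_b'(k)|\le Ce^{-L/4}e^{-3|k|}$. Under $m_b$, all moments are finite, $|k|\le L^{-1/2}$ and $\int w\,dm_b\le4$. The function $\Psi_a[m_0]$ is even.*

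*Proof.* Let $\chi(x)=\int_a^\infty e^{\mathrm ixy}\phi(y)\,dy$, with even part $\chi_e$ and odd part $\chi_o$. We have $\chi_o'(0)=\mathrm i\phi(a)$, and $\chi''$ is bounded on the unit disc uniformly in $a$. Hence there is $x_0\in(0,1]$, depending only on $B$, such that $|x\chi_e(x)/\chi_o(x)|\le C$ for complex $|x|\le x_0$.

Put $k_0=x_0/(2\sqrt L)$. Let $|b|\le\kappa k_0$ for a small constant $\kappa$, and define

$$
R_\pm(t)=\cos(bt)\pm\mathrm i\sin(bt)\,\frac{\chi_e(k_0t)}{\chi_o(k_0t)} .
$$

On $|t|\le2\sqrt L$, these functions are analytic, even, real for real $t$, and within $C\kappa$ of one. They satisfy

$$
\tfrac12R_+(t)\chi(k_0t)+\tfrac12R_-(t)\chi(-k_0t)=e^{\mathrm ibt}\chi_e(k_0t).\tag{S2}
$$

Regard $R_\pm$ as functions of $z=1+t^2/L$. They are analytic on $|z|\le3$. By Cauchy's inequality, $R_\pm=\sum_lA_l^\pm z^l$ with real coefficients satisfying $|A_l^\pm-\mathbb 1\{l=0\}|\le C\kappa3^{-l}$. Expand

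$$
\frac{R_\pm}{2-z}=\sum_{j\ge0}\pi_j^\pm z^j,\qquad \pi_j^\pm=2^{-j-1}\sum_{l\le j}2^lA_l^\pm .
$$

For small $\kappa$, we have $0<\pi_j^\pm\le2^{-j}$. Setting $z=1$ gives $\sum_j(\pi_j^++\pi_j^-)=2$.

Define $\tilde m_b$ as follows. With probability $\pi_j^\pm/2$, set $k=\pm k_0$ and draw $w$ from the gamma law with shape $(L-j)_+$ and scale $2/L$. Shape zero means $w=0$. Then

$$
\Psi_a[\tilde m_b](t)=\tfrac12\sum_\pm\chi(\pm k_0t)\sum_j\pi_j^\pm z^{-(L-j)_+},
$$

which is even in $t$ when $b=0$.

If $|t|^2\le L/2$, then $1/2\le|z|\le3/2$. The inner sum then differs from $z^{-L}R_\pm/(2-z)$ by at most

$$
\sum_{j>L}2^{-j}\{1+(3/2)^{j-L}\}=4\cdot2^{-L}.
$$

By (S2), applied at $b$ and at $0$, the function $\mathcal E=\Psi_a[\tilde m_b]-e^{\mathrm ibt}\Psi_a[\tilde m_0]$ is at most $C2^{-L}$ in modulus on this disc. On the strip $|\operatorname{Im}t|\le3$ we have $\operatorname{Re}z\ge1-9/L$, so $\mathcal E$ is analytic there and bounded by $C$. Also $\mathcal E(0)=0$.

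Define the real function

$$
\zeta_b(k)=\frac1{2\pi}\int_{\mathbb R}e^{-\mathrm ikt}\,\frac{\mathcal E(t)}{\mathrm it}\,e^{-t^2/2}\,dt .
$$

Move the contour to $\operatorname{Im}t=-3$ when $k\ge0$ and to $\operatorname{Im}t=3$ when $k<0$. The part of the contour inside the disc contributes at most $C2^{-L}e^{-3|k|}$. On the rest, $(\operatorname{Re}t)^2>L/2-9$, so the contribution is at most $Ce^{-L/4}e^{-3|k|}$. The same argument bounds $\zeta_b'$.

Finally, obtain $m_b$ from $\tilde m_b$ by adding $1$ and an independent standard exponential variable to $w$. This multiplies $\Psi_a$ by $e^{-t^2/2}\int_0^\infty e^{-wt^2/2}e^{-w}dw$. Fourier inversion gives the stated identity. ∎

We now use Lemma 1 to cancel the error exactly.

**Lemma 3.** *Let $0<a\le B+1$. For $|b|\le c\,\ell(a)$ there are probability measures $\Pi_b$, with $s=1$ and finite moments of every order, such that*

$$
\Psi_a[\Pi_b](t)=e^{\mathrm ibt}\Psi_a[\Pi_0](t)
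$$

*and*

$$
\int k\,d\Pi_b=\frac b{\lambda(a)},\qquad\int k^2d\Pi_b\le C\ell(a)^2,\qquad\int w\,d\Pi_b\le C .
$$

*Proof.* Put $\vartheta=a/\lambda(a)\in[ca,1)$ and $\rho=\vartheta\rho_1+(1-\vartheta)\rho^0$. By Lemma 1(b), $\Psi_a[\rho]=\bar\Phi(a)\langle q\rangle_a$, which is even in $t$. By parts (a) and (c),

$$
\Psi_a[\rho+\vartheta T_1g_b]=e^{\mathrm iabt}\Psi_a[\rho].\tag{S3}
$$

Let $L=\lceil C_1\log(2+1/a)\rceil$ for a large constant $C_1$, and put $\mu=e^{-L/8}$. Let $m_b^*$ be the image of $m_b$ under $(k,w)\mapsto(ak,a^2w)$, which multiplies $\varepsilon$ by $a$. Lemmas 2 and 1(a) give

$$
\Psi_a[m_b^*]=e^{\mathrm iabt}\Psi_a[m_0^*]+\Psi_a[T_1f_b],\qquad f_b(k,w)=\frac{\zeta_b(k)e^{-w/a^2}}{a\phi(a)} .\tag{S4}
$$

Since $Q\ge ce^{-2|k|-\sqrt w}$, we have $\|f_b\|\le Ca^{-3}e^{-L/4}$. Define

$$
\Pi_b^*=\frac{m_b^*+\mu\rho+T_1(\mu\vartheta g_b-f_b)}{1+\mu}.
$$

For large $C_1$ and $|b|\le cL^{-1/2}$, we have $4\|\mu\vartheta g_b-f_b\|\le\mu\vartheta$. By Lemma 1(a), $\Pi_b^*$ is a probability measure bounded above by $m_b^*+2\mu\rho$. Equations (S3) and (S4) give $\Psi_a[\Pi_b^*]=e^{\mathrm iabt}\Psi_a[\Pi_0^*]$.

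Let $\Pi_b$ be the image of $\Pi_b^*$ under $(k,w)\mapsto(k/a,w/a^2)$. It satisfies the required shift identity, and

$$
\int k^2d\Pi_b\le L^{-1}+C\mu a^{-2}\le C/L,\qquad \int w\,d\Pi_b\le4+C\mu a^{-2}\le C .
$$

Here $L^{-1/2}$ has the same order as $\ell(a)$. Because $\Psi_a[\Pi_0]$ is even, differentiating the shift identity at $t=0$ gives $\phi(a)\int k\,d\Pi_b=b\bar\Phi(a)$. ∎

**From mixing measures to models.** Given a family $\Pi_b$ and $\theta\in(0,1]$, define the model $\mathsf M_{b,\theta}$ by drawing $(U,\varepsilon)$ under $\Pi_b$ and setting

$$
\varepsilon^{(D)}=U,\qquad\varepsilon^{(1)}=\theta\varepsilon+\eta_1,\qquad\varepsilon^{(0)}=\eta_0,\qquad\beta^{(1)}=-\theta b .
$$

Here $\eta_0,\eta_1$ are independent standard normal variables, and the other outcome coefficients are zero. Assumption 2 holds for small $\theta$, and the observations are i.i.d. If $\Psi_a[\Pi_b]=e^{\mathrm ibt}\Psi_a[\Pi_0]$, the law of $Y^{(1)}$ given $U>a$ does not depend on $b$. Any common spillover coefficients could be added, since they transform the data bijectively.

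Under Assumption 3 with $\nu>0$, we instead set $\varepsilon^{(D)}=-U$ and exchange the roles of the two outcomes. In both cases the outcome built from $\varepsilon$ is observed when $U$ exceeds $|\nu|\pm\alpha$. For the family of Lemma 3, equation (2) gives

$$
\mathrm{PRDE}=\mp\,\theta b\gamma,\qquad\gamma=1-\mathbb E[U\mid\text{induced}]/\lambda(a),\tag{S5}
$$

with the minus sign when $\nu\le0$.

Suppose $\alpha=0$ and $a=|\nu|$. In the first construction, induced units have $U\le a$. In the second, their $U$ lies in a bounded interval with left endpoint $a$. Either way, its mean is below $\lambda(a)=\mathbb E[U\mid U>a]$, so $\gamma>0$. By continuity and compactness there is $\alpha_0\in(0,1]$, depending only on $B$ and $\tau$, such that

$$
\gamma\ge c\quad\text{whenever }|\alpha|\le\alpha_0\text{ and }\big|a-|\nu|\big|\le\alpha_0.\tag{S6}
$$

### S1.2 Proof of Theorem 1

**(i) Lower bound.** Let $\nu\ne0$. Apply Lemma 3 with $a=|\nu|$ and $b=c\,\ell(a)$, and take a small constant $\theta$. The models $\mathsf M_{b,\theta}$ and $\mathsf M_{-b,\theta}$ generate the same data. In both, $|\sigma_{1D}-\sigma_{0D}|=\theta b/\lambda(a)$, and the signs are opposite. By (S5) and (S6), their direct effects differ by at least $c\,\ell(|\nu|)$.

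**(ii) Spillover coefficients.** Independence of $\bar D_{\mathcal Ni}$ and $(Z_i,\varepsilon_i)$ gives

$$
\mathbb E[\mathbb 1\{D_i=d\}Y_i(\bar D_{\mathcal Ni}-\bar p)]=\delta^{(d)}\Pr(D_i=d)\operatorname{Var}(\bar D_{\mathcal Ni}).\tag{S7}
$$

This identifies $\delta^{(d)}$, and hence PRSE.

**(iii) Upper bound.** The next two displays hold for every $\alpha$. Put

$$
\tilde Y_i=Y_i-\delta^{(D_i)}\bar D_{\mathcal Ni},\qquad \varphi_d(t)=\mathbb E[\mathbb 1\{D_i=d\}e^{\mathrm it\tilde Y_i}].
$$

Since $\varepsilon_i$ and $-\varepsilon_i$ have the same law,

$$
\mathbb E[\cos(t\varepsilon_i^{(d)})\mathbb 1\{\pm\varepsilon_i^{(D)}>0\}]=\tfrac12\mathbb E\cos(t\varepsilon_i^{(d)})\ge\tfrac12e^{-Bt^2/2}.
$$

The inequality is Jensen's, applied to the mixing distribution of the variance. The indicators $D_i$ and $\mathbb 1\{\varepsilon_i^{(D)}>0\}$ differ with probability at most $(|\nu|+|\alpha|)/2$. Hence

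$$
\operatorname{Re}[e^{-\mathrm it\beta^{(d)}}\varphi_d(t)]\ge\tfrac12\big(e^{-Bt^2/2}-|\nu|-|\alpha|\big).\tag{S8}
$$

We also have

$$
\mathbb E[\tilde Y_i\mid D_i=d,Z_i]=\beta^{(d)}+(2d-1)\,\sigma_{dD}\,\lambda\big((1-2d)\nu(Z_i)\big).\tag{S9}
$$

Now let $\alpha=0$, and suppose two models with the same data have values of $\beta^{(d)}$ that differ by $x>0$. They share $\varphi_d$. At $t=\pi/x$, the left sides of (S8) for the two models are negatives of each other. Therefore $e^{-B\pi^2/(2x^2)}\le|\nu|$.

This is impossible when $\nu=0$, and it implies $x\le C\ell(|\nu|)$ when $0<|\nu|\le1/2$. For $|\nu|>1/2$, the same bound follows from $x\le2B$. By (S9), the two values of $\sigma_{dD}$ differ by at most $Cx$. Equation (2) completes the proof. ∎

### S1.3 Proof of Theorem 2

**(i) Lower bounds.** We use Le Cam's two-point argument (Tsybakov, 2009). Suppose two data distributions are within total variation $1/2$ and their values of $\psi$ differ by $x$. Then every estimator has risk at least $x/4$ under one of them. An interval with coverage $0.9$ under both contains both values with probability at least $0.3$, so its expected length is at least $0.3x$.

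With standard normal disturbances, changing $\beta^{(1)}$ by $n^{-1/2}/2$ gives Kullback–Leibler divergence at most $1/8$. The same holds for changing both $\delta^{(d)}$ by this amount. This proves the lower bound for PRSE. It also proves the bounds for PRDE and PRTOT when $|\alpha|>\alpha_0$.

Let $|\alpha|\le\alpha_0$. Take $a=\max\{|\nu|,\alpha_0n^{-1/2}\}$ and $b=c\,\ell(a)$, and compare $\mathsf M_{b,\theta}$ with $\mathsf M_{-b,\theta}$. Their data distributions differ only through the law of the modified outcome given $U>a'$, where $a'=|\nu|\pm\alpha$. These laws would coincide at $a'=a$, and $|a'-a|\le|\alpha|+n^{-1/2}$.

The quantile $y$ of $U$ given $U>a$ that solves $\bar\Phi(y)=u\bar\Phi(a)$ has derivative $\lambda(a)/\lambda(y)\in(0,1]$ in $a$. We can therefore couple the conditional laws of $U$ at thresholds $a$ and $a'$ within distance $|a'-a|$. Since $s=1$, the pair $(k,w)$ is independent of $U$. The outcome contains independent standard normal noise. By joint convexity, the divergence between its laws at the two thresholds is at most

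$$
\tfrac12\theta^2(a'-a)^2\int k^2d\Pi_{\pm b}.\tag{S10}
$$

Squared Hellinger distance is bounded by the divergence and is subadditive over independent observations. With the triangle inequality, the squared Hellinger distance between the two data distributions is at most $C\theta^2\ell(a)^2(1+n\alpha^2)$. Choose

$$
\theta=c\min\big\{1,\ \ell(a)^{-1}(1+n\alpha^2)^{-1/2}\big\}
$$

so that their total variation distance is at most $1/4$. By (S5) and (S6), the direct effects differ by at least $c\,\theta\ell(a)\ge c\,r_n$.

To pass to finite mixtures, round $k$ and $w$ toward zero on increasingly fine and wide finite grids. This preserves Assumptions 2 and 3. The map $\Sigma\mapsto N(0,\Sigma)$ is continuous in total variation on positive definite matrices. By dominated convergence, the law of $\varepsilon_i$ converges in total variation and $\int k\,d\Pi_{\pm b}$ converges. Thus, for each $n$, two members of $\mathcal M$ are within total variation $1/2$ and have direct effects at least $c\,r_n$ apart. Both have $\mathrm{PRSE}=0$, so the bound also holds for PRTOT.

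**(ii) Upper bound for the spillover effect.** Sum (S7) over $i$ and replace its left side by the observed sum. This defines an unbiased estimator $\hat\delta^{(d)}$. Each summand has bounded variance and is independent of all but at most $(B+1)^2$ summands. Also $\operatorname{Var}(\bar D_{\mathcal Ni})\ge c$. Hence $\mathbb E(\hat\delta^{(d)}-\delta^{(d)})^2\le C/n$.

**(iii) Upper bound for the direct effect.** Let $\hat Y_i=Y_i-\hat\delta^{(D_i)}\bar D_{\mathcal Ni}$. Sample averages, divided by the known cell probabilities, estimate the four means in (S9) with expected error at most $Cn^{-1/2}$. By (S9) and (2), it remains to estimate each $\beta^{(d)}$ with error at most $Cr_n$. We use two estimators.

The first solves the two equations (S9) for $Z_i=\pm1$. Since $\lambda'\ge c$ on $[-2B,2B]$, its expected error is at most $C/(|\alpha|\sqrt n)$.

For the second, put $x=|\nu|+|\alpha|+n^{-1/2}$. If $x>1/4$, the estimator $0$ has error at most $C\ell(x)$. Otherwise define $t_0$ by $e^{-Bt_0^2/2}=\sqrt x$. On $[0,t_0]$, the right side of (S8) is at least $\sqrt x/4\ge n^{-1/4}/4$. Let $\hat\varphi_d(t)=n^{-1}\sum_i\mathbb 1\{D_i=d\}e^{\mathrm it\hat Y_i}$. Then

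$$
\mathbb E\sup_{0\le t\le t_0}|\hat\varphi_d(t)-\varphi_d(t)|\le C(1+t_0)n^{-1/2}.
$$

Indeed, replacing $\hat Y_i$ by the i.i.d. variables $\tilde Y_i$ costs at most $t_0\max_d|\hat\delta^{(d)}-\delta^{(d)}|$. The remaining supremum is bounded by the error at $t=0$ plus the integral of the absolute error in the derivative. At each $t$, these errors have mean at most $Cn^{-1/2}$.

By Markov's inequality, except with probability $C(1+t_0)n^{-1/4}$, the true $\beta^{(d)}$ belongs to

$$
\hat S=\{\beta\in[-B,B]:\operatorname{Re}[e^{-\mathrm it\beta}\hat\varphi_d(t)]>0\text{ for all }t\in[0,t_0]\}.
$$

Any two points of $\hat S$ are less than $\pi/t_0$ apart, by the sign argument in S1.2. Use $\inf\hat S$ as the estimator, or $0$ if $\hat S$ is empty. Since $t_0\le C\sqrt{\log n}$, its expected error is at most

$$
\pi/t_0+C(1+t_0)n^{-1/4}\le C\ell(x).
$$

If $|\alpha|\le n^{-1/4}$, then $\ell(x)\le C\ell(|\nu|+n^{-1/2})$, and the estimator with the smaller bound achieves $Cr_n$. If $|\alpha|>n^{-1/4}$, then $1/(|\alpha|\sqrt n)\le n^{-1/4}\le C\ell(n^{-1/2})$, and the first estimator does. Adding the estimator of PRSE gives the bound for PRTOT. ∎

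### S1.4 Proof of Corollary 1

Constants here may also depend on $\nu$ and $G$. The case $|\alpha|>\alpha_0$ was covered in S1.3 using one component. Otherwise, take $a=|\nu|$ and $b=c\,\ell(a)$ in Lemma 3. We use moment matching, as in Wu and Yang (2020).

Richter's (1957) theorem states that the integrals of $G$ integrable functions under a positive measure are reproduced by a positive measure with at most $G$ atoms. Apply it to each of $\Pi_{\pm b}$ with the functions

$$
\mathbb E[\varepsilon^j\mid U>a,k,w]\quad(0\le j\le G-2)\qquad\text{and}\qquad(1+k^2+w)^G .
$$

The cases $j=0,1$ preserve the total mass and $\int k$, so (S5) still holds. Given $U>a$, the variables $\varepsilon\mp b$ in the two reduced models have the same first $G-2$ moments. Their absolute moments of order $G-1$ are bounded, as are $\int k^2$ and $\int w$.

The Taylor remainder of $\phi(\cdot-\theta y)$ after order $G-2$ has $L^1$ norm at most $C|\theta y|^{G-1}$. Hence the two outcome laws at threshold $a$ are within $C\theta^{G-1}$ in total variation, and so in squared Hellinger distance. With (S10), the squared Hellinger distance between the data distributions is at most $Cn(\theta^{G-1}+\theta^2\alpha^2)$. Take $\theta=c\min\{n^{-1/(G-1)},1/(|\alpha|\sqrt n)\}$ and apply the two-point bound. ∎

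### S1.5 Proof of Theorem 3

Equation (S7) does not use Assumption 3, so the $\delta^{(d)}$ and PRSE are identified. Define

$$
\bar F(u)=\int\bar\Phi(u/s)\,d\Lambda,\qquad J_d(u)=\mathbb E[\varepsilon_i^{(d)}\mathbb 1\{\varepsilon_i^{(D)}>u\}]=\int c_d\,\phi(u/s)\,d\Pi,
$$

where $c_d$ is the covariance of $\varepsilon_i^{(d)}$ with $\varepsilon_i^{(D)}/s$ within a component. Thus $\int c_d^2\,d\Pi\le B$, and $J_d$ is even. The treatment thresholds $-\nu(Z_i)$ lie in a compact subset of $(0,\infty)$.

**(i) Infinite support.** At every threshold $u$ in the support, the data determine

$$
M_1(u)=\beta^{(1)}\bar F(u)+J_1(u),\qquad M_0(u)=\beta^{(0)}\{1-\bar F(u)\}-J_0(u).
$$

On the sector $|\arg u|<\pi/4$ we have $|\phi(u/s)|\le\phi(0)$. Hence $J_d$ and $\bar F'$ are analytic there. The support has an accumulation point in $(0,\infty)$, so $M_1$ and $M_0$ are determined on all of $(0,\infty)$.

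By the Cauchy–Schwarz inequality, $\int|c_d|s^{-1}d\Pi<\infty$. Dominated convergence then gives

$$
J_d'(u)=-\int c_d\,s^{-1}(u/s)\phi(u/s)\,d\Pi\longrightarrow0\qquad\text{as }u\downarrow0,
$$

whereas $\bar F'(0)=-\phi(0)\int s^{-1}d\Lambda\ne0$. Thus $M_d'(0+)$ determines $\beta^{(d)}$. This determines $J_d$ on $(0,\infty)$, and on $\mathbb R$ by evenness and continuity. By (2), PRDE is identified.

**(ii) Finite support: a base model.** Constants may now depend on $\Lambda$ and the design. Let $a_1,\dots,a_N>0$ be the distinct thresholds, and let $a_j^\tau<a_j$ be their values under the policy. Put $\mathcal U=\{a_j\}_j\cup\{|a_j^\tau|\}_j$. We may assume $s_0\le1$.

The functions $s\mapsto s\phi(u/s)$, $u\in\mathcal U$, are linearly independent on $I=[s_0/4,s_0/2]$. Choose bounded functions $\xi_j$, vanishing off $I$, such that

$$
\int s\,\phi(u/s)\,\xi_j(s)\,ds=\mathbb 1\{u=a_j\}\qquad(u\in\mathcal U).\tag{S11}
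$$

For $a>0$, differentiation in $s$ verifies the identity

$$
a\bar\Phi(a/s)=s\phi(a/s)-\int_0^s\phi(a/y)\,dy .
$$

Multiply it by $s^{-3}$ and integrate over $[\epsilon,s_0]$, where $\epsilon<s_0/4$. Fubini's theorem gives

$$
a\int_\epsilon^{s_0}s^{-3}\bar\Phi(a/s)\,ds=\int_\epsilon^{s_0}s^{-2}\,\frac{1+s^2/s_0^2}2\,\phi(a/s)\,ds-\omega_\epsilon(a),
$$

where $\omega_\epsilon(a)=\frac12(\epsilon^{-2}-s_0^{-2})\int_0^\epsilon\phi(a/y)\,dy$ tends to zero with $\epsilon$. Fix $\epsilon$ so small that

$$
\vartheta(s)=\tfrac12(1+s^2/s_0^2)-s^3\sum_j\omega_\epsilon(a_j)\xi_j(s)
$$

lies in $[1/2,1]$ on $[\epsilon,s_0]$. By (S11),

$$
\int_\epsilon^{s_0}s^{-2}\vartheta(s)\phi(a_j/s)\,ds=a_j\int_\epsilon^{s_0}s^{-3}\bar\Phi(a_j/s)\,ds\qquad\text{for every }j.\tag{S12}
$$

Choose $\mu>0$ so that $\mu s^{-3}$ is below the density of $\Lambda$ on $[\epsilon,s_0]$. Define $\Pi_0$, with scale law $\Lambda$, in two parts.

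- On the part $\mu s^{-3}\mathbb 1\{\epsilon\le s\le s_0\}\,ds$ of $\Lambda$, draw $(k,w)$ from $\vartheta(s)\rho_s+\{1-\vartheta(s)\}\rho^0$.
- On the remainder of $\Lambda$, set $k=0$ and let $w-1$ be standard exponential.

Let $p_j'$ and $p_j''$ be the contributions of these parts to $\bar F(a_j)$. Lemma 1(b) and (S12) give

$$
\Psi_{a_j}[\Pi_0]=p_j'\langle q\rangle_{a_j}+p_j''\,\frac{e^{-t^2/2}}{1+t^2/2}.
$$

**(iii) Finite support: an exact shift.** For small $|b|$, define

$$
f_j(k,w)=a_jp_j'\,g_{b/a_j}(k,w)+a_jp_j''\,\{\Phi(a_jk)-\Phi(a_jk-b)\}\,e^{-w}.
$$

Then $\|f_j\|\le C|b|$. Lemma 1(c) and the identity

$$
\mathrm it\int e^{\mathrm iyt}\{\Phi(y)-\Phi(y-b)\}\,dy=(e^{\mathrm ibt}-1)e^{-t^2/2}
$$

show that $\mathrm it\langle f_j\rangle_{a_j}=(e^{\mathrm ibt}-1)\Psi_{a_j}[\Pi_0]$. Put

$$
\Pi_b=\Pi_0+\sum_j\int_I\xi_j(s)\,T_sf_j\,ds .
$$

By Lemma 1(a), for small $|b|$ this is a probability measure with scale law $\Lambda$ and $\Pi_b\le2\Pi_0$. By (S11),

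$$
\Psi_{a_j}[\Pi_b]=e^{\mathrm ibt}\Psi_{a_j}[\Pi_0]\quad\text{for all }j,\qquad\Psi_u[\Pi_b]=\Psi_u[\Pi_0]\quad\text{for all other }u\in\mathcal U .
$$

For a small fixed $\theta$, the models $\mathsf M_{b,\theta}$ therefore satisfy the assumptions and generate the same data.

**(iv) Finite support: the direct effect changes.** Differentiate the last display at $t=0$ and use the evenness of $J_1$. Relative to $b=0$, the quantity $\mathbb E[Y^{(1)}\mathbb 1\{U>u\}]$ changes by $\theta b$ times

$$
\begin{cases}
0,&u=a_j,\\
2\bar F(a_j)-1<0,&u=-a_j,\\
-\bar F(u)<0,&\text{any other }u\text{ with }|u|\in\mathcal U .
\end{cases}
$$

The change in PRDE is a positively weighted sum of these changes at the policy thresholds $a_j^\tau$. The smallest policy threshold lies below every $a_j$, so at least one coefficient is strictly negative. Hence PRDE is a nonconstant affine function of $b$, which proves the theorem.

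For the statement about finite mixtures in Section 4, fix two values of $b$. Round $(s,k,w)$ to increasingly fine and wide finite grids with $s>0$, using the same grid in both models and keeping the index fixed. Since $k=0$ whenever $s>1$, the variance bound persists for small $\theta$. As in S1.3, the data distributions converge in total variation for each $n$. The functions $\bar F$ and $J_1$ converge uniformly, so the policy thresholds and the direct effects converge too. The two-point bound then gives a positive lower bound on the minimax risk that does not depend on $n$. ∎
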